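\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\rel}{\mathrm{rel}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\grad}{grad}

\title{\bf A speed limit for sticky PDMP samplers, attained up to dimension-free constants for well-conditioned models}
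\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sticky samplers, built from piecewise deterministic Markov processes (PDMPs), move between the sub-models of a spike-and-slab posterior by non-reversible jumps and without computing Bayes factors. We measure them against the reversible birth--death process on models that has the same birth rates and uses exact Bayes factors. For every sticky sampler with memoryless release from zero and every function of the model, the asymptotic variance is at least half that of the birth--death process. The factor one half is sharp. The Sticky Zig-Zag sampler attains this limit up to a constant times a power of the condition number, provided that the potential is smooth and strongly convex on each admissible sub-model and that the prior on models has bounded rates and interactions. Without refreshment we prove this for inclusion probabilities. When all velocities are refreshed at a suitable rate, we also prove it for the relaxation time. The constants do not depend on the dimension, on the sparsity, or on how multimodal the posterior on models is. Two-sided comparisons with the Gibbs sampler for variable selection follow.
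\end{abstract}

\section{Introduction}
\subsection{Overview}

In Bayesian variable selection one has to sample a model $\alpha\subset\{1,\dots,d\}$ together with a coefficient vector $x$ that vanishes outside $\alpha$. The target is a probability measure
\begin{equation}\label{eq:target}
\mu(\alpha,\dd x)=w(\alpha)\,e^{-\Psi(x)}\,\dd x_\alpha ,
\end{equation}
where $\Psi$ collects the likelihood and the slab densities, and $w$ is proportional to the prior on models. Let $\nu$ be the law of $\alpha$ under $\mu$.

For product weights $w(\alpha)\propto\prod_{j\in\alpha}\kappa_j$, Bierkens, Grazzi, van der Meulen and Schauer (2023) introduced the \emph{sticky} PDMP samplers. A coordinate that reaches zero leaves the model. After an exponential time it returns and continues in its former direction. The method needs only the gradient of $\Psi$, and its jumps between models are non-reversible. Its authors gave heuristic and numerical evidence that it scales better than the Gibbs sampler, and left a rigorous comparison open.

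Two effects compete in such a comparison. Non-reversibility can reduce a relaxation time to its square root, so a sticky sampler might explore the models much faster than a random walk. On the other hand, it does not integrate the coefficients out. In high dimension the model may change many times before the coefficients relax even once, so the sampler might be much slower than a method with access to Bayes factors.

We show that the first effect is worth at most a constant factor, and that for well-conditioned models the second costs at most a constant factor. The benchmark is the $\nu$-reversible \emph{birth--death process} that adds variables at the same rates as the sticky sampler. Write $\sigma^2_{\BD}$ for its asymptotic variance, and $\sigma_T^2$ for $T$ times the variance of a stationary time average of length $T$. For the Sticky Zig-Zag sampler and each inclusion indicator $g=\ind_{j\in\alpha}$ we prove
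\begin{equation}\label{eq:headline}
\tfrac12\,\sigma^2_{\BD}(g)\le\liminf_{T\to\infty}\sigma_T^2(g)\le\limsup_{T\to\infty}\sigma_T^2(g)\le C\chi^{7/2}\,\sigma^2_{\BD}(g).
\end{equation}
The lower bound needs no convexity and holds for any velocity dynamics. The upper bound holds under Assumption~\ref{ass}, where $\chi$ is a condition number for the admissible sub-models, and $C$ is universal. Neither bound assumes that either process mixes rapidly.

\subsection{Related literature}

Bierkens et al.\ (2023) prove invariance and ergodicity of the Sticky Zig-Zag sampler. Chevallier, Fearnhead and Sutton (2023) construct reversible jump PDMPs. Later work treats deterministic sticking times (Chin and Nishimura, 2025), dependent priors (van den Bergh and Marsman, 2026) and sticky manifolds (Shiba, Hardcastle and Kamatani, 2026). Birth--death processes were used for Bayesian model choice by Stephens (2000). Yang, Wainwright and Jordan (2016) bound the mixing time of a chain on models that uses exact Bayes factors.

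For targets without atoms, Andrieu, Durmus, N\"usken and Roussel (2021) and Lu and Wang (2022) give explicit $L^2$ rates for PDMP samplers with refreshment. Lu and Luo (2026) obtain R\'enyi mixing bounds by related methods. Eberle, Guillin, Hahn, L\"orler and Michel (2025) treat a lift of one-dimensional sticky Brownian motion. These results do not cover \eqref{eq:target}, which has up to $2^d$ strata and can be multimodal even for quadratic $\Psi$.

The general limit on acceleration by lifting is a square root (Chen, Lov\'asz and Pak, 1999; Eberle and L\"orler, 2024). Theorem~\ref{thm:limit} gives a constant factor for sticky samplers, relative to the birth--death process. Andrieu and Livingstone (2021) order non-reversible samplers by asymptotic variance. The factor two in Gagnon and Maire (2024) bounds how much a lifted chain can lose, which is the opposite direction to ours.

Our proofs borrow several ideas. The lower bound is a Cram\'er--Rao argument, as in thermodynamic uncertainty relations (Dechant, 2019). Forward and backward martingales go back to Lyons and Zheng (1988). Bochner identities for jump processes appear in Boudou, Caputo, Dai Pra and Posta (2006). The passage from time averages to exponential decay through two copies of the process is taken from Eberle and L\"orler (2026).

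\subsection{Contributions}
\begin{itemize}
\item We prove a sharp lower bound on the variance of all sticky samplers in the sense of Definition~\ref{def:sticky}, and deduce a lower bound on their relaxation time.
\item Under Assumption~\ref{ass} we prove matching dimension-free upper bounds for the Sticky Zig-Zag sampler. The bound for inclusion probabilities applies to the original sampler, without refreshment. The bound for the relaxation time uses refreshment and can fail without it.
\item Under the same assumption we compare events of the Sticky Zig-Zag sampler with iterations of the Gibbs sampler. For bounded $\chi$ the largest possible saving is of order $d/p$, where $p$ is the mean model size. We give targets where it is reached and targets where it is lost.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:main} defines the processes and states the theorems. Section~\ref{sec:gibbs} contains the comparison with the Gibbs sampler, Section~\ref{sec:examples} gives examples and Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:limit} proves the speed limit. Appendix~\ref{app:operator} develops estimates for an auxiliary reversible operator, and Appendix~\ref{app:upper} uses them to prove the upper bounds.

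\subsection{Notation}
We write $\alpha+j=\alpha\cup\{j\}$ and identify $\R^\alpha$ with the vectors in $\R^d$ that vanish outside $\alpha$. Partial derivatives of $\Psi$ are written $\Psi_i$ and $\Psi_{ij}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Norms and inner products of functions are those of the relevant $L^2$ space.

\section{Sticky samplers and the birth--death process}\label{sec:main}

Throughout, $\Psi\in C^2(\R^d)$ and \eqref{eq:target} is a probability measure. A model is \emph{admissible} if $w(\alpha)>0$. We suppose that singletons, and subsets of admissible models, are admissible. For admissible $\alpha$ and $j\notin\alpha$ put
\[
\kappa_j(\alpha)=w(\alpha+j)/w(\alpha).
\]

\subsection{Sticky samplers}

\begin{definition}\label{def:sticky}
Let $\rho$ be a probability measure on $\R^d$ with $\int|v_j|\,\rho(\dd v)=1$ for all $j$. A \emph{sticky sampler} is a stationary c\`adl\`ag strong Markov process $Z_t=(\alpha_t,X_t,V_t)$ with marginal law $\hat\mu=\mu\otimes\rho$ and the following properties.
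\begin{enumerate}
\item The position is absolutely continuous, with $\dot X_j=V_j$ for $j\in\alpha_t$ and $X_j=0$ otherwise. The model changes by one index at a time.
\item An index $j\notin\alpha_t$ is added with intensity $\kappa_j(\alpha_t)|V_j|$ (a \emph{birth}).
\item An index $j\in\alpha_t$ is removed when $X_j$ next reaches zero (a \emph{death}), and $V$ does not jump at that time.
\end{enumerate}
\end{definition}

The evolution of the velocity is otherwise arbitrary. The definition covers the sticky Zig-Zag (with equal speeds), Bouncy Particle and Boomerang samplers of Bierkens et al.\ (2023), and their subsampling version. For these the condition on $\rho$ only fixes the unit of time.

Let $P_t$ be the transition semigroup. We measure performance by
\[
\sigma_T^2(g)=\frac1T\Var\int_0^Tg(Z_t)\,\dd t,\qquad
t_{\rel}=\inf\{t:\|P_tf\|\le e^{-1}\|f\|\text{ for all centred }f\in L^2(\hat\mu)\}.
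\]

\subsection{Sticky Zig-Zag sampler}

Here $\rho$ is uniform on $\{-1,1\}^d$, and the component $v_i$ changes sign at rate
\[
\lambda_i(\alpha,x,v)=\ind_{i\in\alpha}\,(v_i\Psi_i(x))^++\gamma .
\]
The original sampler has $\gamma=0$ and product weights. A refreshment rate $\gamma>0$ acts on frozen coordinates too. Their flips need not be simulated, since only the parity of their number at the next birth matters.

\begin{proposition}\label{prop:reversal}
For every $\gamma\ge0$ the Sticky Zig-Zag process started from $\hat\mu$ is stationary. On each interval $[0,T]$ its law is unchanged by reversing time and negating all velocities.
\end{proposition}
\begin{proof}See Appendix~\ref{app:reversal}.\end{proof}

\subsection{Birth--death process}

This process jumps from $\alpha$ to an admissible $\alpha+j$ at rate $\kappa_j(\alpha)$, and back at rate
\[
\delta_j(\alpha+j)=\kappa_j(\alpha)\frac{\nu(\alpha)}{\nu(\alpha+j)}=\frac{\int e^{-\Psi}\dd x_\alpha}{\int e^{-\Psi}\dd x_{\alpha+j}} .
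\]
The death rate is the density at zero of $x_j$ in the model $\alpha+j$, and is usually intractable. The process is irreducible and $\nu$-reversible. Its generator $\cB$ has Dirichlet form
\[
\cE(g)=\sum_\alpha\sum_{j\notin\alpha}\nu(\alpha)\kappa_j(\alpha)\big(g(\alpha+j)-g(\alpha)\big)^2 .
\]
Let $t_{\BD}$ be its inverse spectral gap. Its asymptotic variance is $\sigma^2_{\BD}(g)=2\langle g,(-\cB)^{-1}g\rangle$, where $g$ is first centred.

\subsection{Theoretical results}

\begin{theorem}[Speed limit]\label{thm:limit}
For every sticky sampler, every centred function $g$ of the model and every $T>0$,
\[
\sigma_T^2(g)\ge\langle g,(T^{-1}-\cB)^{-1}g\rangle .
\]
Consequently $\liminf_{T\to\infty}\sigma_T^2(g)\ge\frac12\sigma^2_{\BD}(g)$ and $t_{\rel}\ge\frac14t_{\BD}$. The factor $\frac12$ cannot be increased.
\end{theorem}
\begin{proof}See Appendix~\ref{app:limitproof}, and Section~\ref{sec:one} for sharpness.\end{proof}

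For the upper bounds we need a measure of dependence in the prior. For admissible $\alpha$, let $K(\alpha)$ be the matrix indexed by those $j\notin\alpha$ with $\kappa_j(\alpha)>0$, with zero diagonal and
\[
K_{ij}(\alpha)=\sqrt{\kappa_i(\alpha)\kappa_j(\alpha)}\left(1-\frac{w(\alpha)\,w(\alpha+i+j)}{w(\alpha+i)\,w(\alpha+j)}\right),\qquad i\ne j .
\]
It vanishes for product weights.

\begin{assumption}\label{ass}
There are constants $0<m\le L$ such that, for every admissible $\alpha$:
\begin{itemize}
\item the eigenvalues of $(\Psi_{ij}(x))_{i,j\in\alpha}$ lie in $[m,L]$ for all $x\in\R^\alpha$;
\item $\kappa_j(\alpha)\le\sqrt L$ for all $j\notin\alpha$, and $\|K(\alpha)\|_{\mathrm{op}}\le\sqrt L$.
\end{itemize}
We write $\chi=L/m$.
\end{assumption}

The second condition is automatic for a log-concave likelihood with independent Gaussian slabs and independent prior inclusion probabilities at most $1/2$. Nothing is assumed about the locations of the modes or the sizes of the Bayes factors.

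\begin{theorem}[Variance]\label{thm:variance}
Suppose Assumption~\ref{ass} holds and $0\le\gamma\le\sqrt L$. For every function $g$ of the model and every $T\ge L^{-1/2}$, the Sticky Zig-Zag sampler satisfies
\[
\sigma_T^2(g)\le C\chi^{7/2}\sigma^2_{\BD}(g)+C\chi\,\cE(g)/L .
\]
If $g$ depends on only $k$ inclusion indicators, then $\sigma_T^2(g)\le Ck^2\chi^{7/2}\sigma^2_{\BD}(g)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:varproof}.\end{proof}

\begin{theorem}[Relaxation time]\label{thm:relax}
Suppose Assumption~\ref{ass} holds and $\gamma=\sqrt L$. Then the Sticky Zig-Zag sampler satisfies
\[
\tfrac14\,t_{\BD}\le t_{\rel}\le C\chi^{5/2}\,t_{\BD}.
\]
Moreover, $\sigma_T^2(g)\le C\chi^{5/2}\sigma^2_{\BD}(g)+C\Var_\nu(g)/\sqrt L$ for every function $g$ of the model and every $T\ge L^{-1/2}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:relaxproof}.\end{proof}

Treating one model at a time would bring the total rate of model changes into the constants. We avoid this by solving one Poisson equation on all models together. Its operator treats a derivative and a birth as two parts of the same gradient. The gradients in different coordinates commute with each other's adjoints up to the matrices $\nabla^2\Psi$ and $K$, so only operator norms enter. When $\gamma=0$, the vanishing of the flip rates produces the weight $1/(|\Psi_i|+|\Psi_j|)$. Its singularity has codimension two and is controlled by one further derivative.

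\section{Performance comparison with the Gibbs sampler}\label{sec:gibbs}

In this section Assumption~\ref{ass} holds and $0\le\gamma\le\sqrt L$.

\subsection{Gibbs sampler}

An iteration of the Gibbs sampler picks $j$ uniformly and redraws $\ind_{j\in\alpha}$ from its conditional law under $\nu$. This is the model update in Bierkens et al.\ (2023, Section 3.1). Let $\cE_G$, $t_G$ and $\sigma_G^2$ be its Dirichlet form, inverse spectral gap and asymptotic variance.

A density on $\R$ whose negative logarithm has second derivative in $[m,L]$ has maximum in $[\sqrt{m/2\pi},\sqrt{L/2\pi}]$. Averaging conditional densities gives $\delta_j\le\sqrt{L/2\pi}$. Also
\[
\nu(\alpha)\kappa_j(\alpha)=\big(\kappa_j(\alpha)+\delta_j(\alpha+j)\big)\frac{\nu(\alpha)\nu(\alpha+j)}{\nu(\alpha)+\nu(\alpha+j)} .
\]
The fraction is $d$ times the weight of this pair of models in $\cE_G$. Let $q$ be the minimum of $\kappa_j(\alpha)+\delta_j(\alpha+j)$ over admissible pairs. Then
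\begin{equation}\label{eq:forms}
dq\,\cE_G\le\cE\le2d\sqrt L\,\cE_G .
\end{equation}
Since $d\,\cE_G(g)$ is a sum of averaged conditional variances, we also get
\begin{equation}\label{eq:junta}
\cE(g)\le2k\sqrt L\,\Var_\nu(g)\quad\text{if $g$ depends on $k$ indicators},\qquad\text{and so}\qquad t_{\BD}\ge\frac1{2\sqrt L}.
\end{equation}

\subsection{Runtime analysis}

Let $p=\E_\nu|\alpha|$. Let $r$ be the stationary rate of \emph{events}, meaning births, deaths and flips of active coordinates. The conditional mean of $(v_i\Psi_i)^+$, given the model and the other coordinates, is the maximum of the conditional density of $x_i$. Births and deaths each occur at total rate $\E_\nu\sum_{j\in\alpha}\delta_j(\alpha)$. Hence
\begin{equation}\label{eq:rate}
p\sqrt{m/2\pi}\le r\le3p\sqrt L .
\end{equation}

\begin{corollary}\label{cor:gibbs}
Let $g=\ind_{j\in\alpha}$. As $T\to\infty$, every limit point of $r\sigma_T^2(g)/\sigma_G^2(g)$ lies in
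\[
\left[\,c\chi^{-1/2}\,\frac pd,\ \ C\chi^{7/2}\,\frac{\sqrt L}q\,\frac pd\,\right].
\]
If $\gamma=\sqrt L$, so does $r\,t_{\rel}/t_G$. If $\nu(j\in\alpha)\ge1/2$, then
\[
\liminf_{T\to\infty}\frac{r\sigma_T^2(g)}{\Var_\nu(g)}\ge\frac{c\,p\sqrt m}{\max_\alpha\kappa_j(\alpha)} .
\]
\end{corollary}
\begin{proof}
The Gibbs kernel $P_G$ is an average of projections. For centred $g$, it follows that $\sigma_G^2(g)$ lies between $\langle g,(I-P_G)^{-1}g\rangle$ and twice this number. By \eqref{eq:forms}, both $\sigma^2_{\BD}(g)/\sigma_G^2(g)$ and $t_{\BD}/t_G$ lie in $[1/(2d\sqrt L),\,2/(dq)]$. Now apply \eqref{eq:rate} and the three theorems. For the last claim use
\[
\tfrac12\sigma^2_{\BD}(g)\ge\Var_\nu(g)^2/\cE(g),\qquad \cE(g)\le\nu(j\notin\alpha)\max_\alpha\kappa_j(\alpha).\qedhere
\]
\end{proof}

Both ends of the interval occur, up to powers of $\chi$. If $\Psi$ is even, each marginal density has its mode at zero, so $q\ge\sqrt{m/2\pi}$ and the two ends have the same order. If $\mu$ is a product measure, then $\sigma^2_{\BD}(g)=2\Var_\nu(g)/(\kappa_j+\delta_j)$ and $\sigma_G^2(g)=(2d-1)\Var_\nu(g)$. The upper end is then reached by the index that minimises $\kappa_j+\delta_j$. Table~\ref{tab} collects these cases.

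\begin{table}[ht]
\centering
\begin{tabular}{ccc}
Target & Gibbs iterations & Sticky Zig-Zag events\\\hline
general & $n_G$ & between $(p/d)\,n_G$ and $(p/d)(\sqrt L/q)\,n_G$\\
$\Psi$ even & $n_G$ & $(p/d)\,n_G$\\
product, $\nu(j\in\alpha)\ge1/2$ & $d$ & $p\sqrt L/\kappa_j$\\\hline
\end{tabular}
\caption{Cost per effective sample of $g=\ind_{j\in\alpha}$ under Assumption~\ref{ass}, up to factors depending only on $\chi$. Here $n_G=\sigma_G^2(g)/\Var_\nu(g)$.}
\label{tab}
\end{table}

\section{Examples}\label{sec:examples}

\subsection{One coordinate}\label{sec:one}

Take $d=1$, $\gamma=0$ and $\Psi(x)=x^{2n}$. Exponential stays at zero alternate with independent excursions of length $A=2Y^{1/(2n)}$, where $Y$ is standard exponential. The birth--death process replaces $A$ by an exponential variable with the same mean. For the inclusion indicator, the renewal--reward variance formula gives
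\[
\lim_{T\to\infty}\sigma_T^2(g)=\frac{\kappa^{-2}\big((\E A)^2+\Var A\big)}{(\E A+\kappa^{-1})^3}=\frac12\left(1+\frac{\Var A}{(\E A)^2}\right)\sigma^2_{\BD}(g).
\]
The factor equals $2/\pi$ for $n=1$ and tends to $1/2$ as $n\to\infty$.

Now take $n=1$ and let $\kappa\to0$. The velocity is constant on $[0,t]$ with probability at least $\nu(\emptyset)e^{-\kappa t}$, and $\nu(\emptyset)\to1$. Thus $t_{\rel}\ge c/\kappa$ while $t_{\BD}$ stays bounded. The upper bound on $t_{\rel}$ in Theorem~\ref{thm:relax} therefore fails for $\gamma=0$.

\subsection{Spatially structured sparsity}

In the image model of Bierkens et al.\ (2023, Section 4.2), the weights are of product form. The Hessian is $c_1\Lambda+(c_2+\sigma^{-2})I$, where $\Lambda$ is the Laplacian of the pixel grid. Their values $c_1=2$, $c_2=0.1$, $\sigma^2=0.5$ and $\kappa=0.15$ satisfy Assumption~\ref{ass} with $\chi<9$. Hence \eqref{eq:headline} holds with one constant for every image size, every observed image and every pixel.

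\subsection{Regression with more variables than observations}

Let $\Psi(x)=|y-Dx|^2/2+|x|^2/(2\sigma_0^2)$ with an $N\times d$ design $D$, and let $w(\alpha)\propto\kappa^{|\alpha|}\ind_{|\alpha|\le s}$. Suppose that the Gram matrix of any $s$ columns has eigenvalues in $[aN,bN]$, and that $d\kappa\le\sqrt{bN}$. The matrix $K(\alpha)$ vanishes unless $|\alpha|=s-1$, and then its off-diagonal entries equal $\kappa$. So Assumption~\ref{ass} holds with $\chi\le b/a$, however large $d/N$ is.

With $\gamma=\sqrt L$, any spectral gap bound for the Gibbs sampler now transfers, in the form $t_{\rel}\le C(b/a)^{5/2}t_G/(d\kappa)$. On the other hand, a variable with inclusion probability at least $1/2$ needs at least $cp\sqrt{aN}/\kappa$ events per effective sample, even for $\gamma=0$. For fixed $\kappa$ and $a$, a cost per event that is independent of $N$ thus does not give a cost per effective sample that is independent of $N$.

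\section{Discussion}\label{sec:discussion}

The upper bounds have three limitations. Firstly, without refreshment Theorem~\ref{thm:variance} contains the term $\cE(g)/L$. It is harmless for functions of a few indicators, but can dominate for the indicator of one large model. We do not know whether it can be replaced by $\Var_\nu(g)/\sqrt L$, nor what the optimal powers of $\chi$ are.

Secondly, the results concern stationary variances and $L^2$ relaxation. From the null model with uniform velocities, they bound the total variation distance at time $t$ by $\nu(\emptyset)^{-1/2}e^{1-t/t_{\rel}}$. They do not establish the logarithmic transient from the full model suggested by Bierkens et al.\ (2023).

Finally, Corollary~\ref{cor:gibbs} counts events and iterations. The work needed for thinning, or for one Bayes factor, depends on the model and is not included.

Theorem~\ref{thm:limit} also bears on the design of new samplers. At a given mean speed, no choice of velocity dynamics, Hamiltonian or otherwise, can improve on the birth--death process by more than a factor two in variance. Faster motion between models requires changing the mechanism of births and deaths itself.

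\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrieu, C., Durmus, A., N\"usken, N. and Roussel, J. (2021). Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31.
\item Andrieu, C. and Livingstone, S. (2021). Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Ann. Statist.} 49.
\item van den Bergh, D. and Marsman, M. (2026). Accelerating Bayesian variable selection using piecewise deterministic Markov processes. arXiv:2608.27770.
\item Bierkens, J., Grazzi, S., van der Meulen, F. and Schauer, M. (2023). Sticky PDMP samplers for sparse and local inference problems. \emph{Stat. Comput.} 33. arXiv:2103.08478.
\item Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232.
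\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
\item Chen, F., Lov\'asz, L. and Pak, I. (1999). Lifting Markov chains to speed up mixing. \emph{Proc. STOC}.
\item Chevallier, A., Fearnhead, P. and Sutton, M. (2023). Reversible jump PDMP samplers for variable selection. \emph{J. Amer. Statist. Assoc.} 118.
\item Chin, A. and Nishimura, A. (2025). Smoothing out sticking points. Preprint.
\item Dechant, A. (2019). Multidimensional thermodynamic uncertainty relations. \emph{J. Phys. A} 52.
\item Eberle, A., Guillin, A., Hahn, L., L\"orler, F. and Michel, M. (2025). Convergence of non-reversible Markov processes via lifting and flow Poincar\'e inequality. arXiv:2503.04238.
\item Eberle, A. and L\"orler, F. (2024). Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.
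\item Eberle, A. and L\"orler, F. (2026). Relaxation times of non-reversible Markov processes. arXiv:2607.10801.
\item Fournier, J. J. F. (1987). Mixed norms and rearrangements: Sobolev's inequality and Littlewood's inequality. \emph{Ann. Mat. Pura Appl.} 148.
\item Gagnon, P. and Maire, F. (2024). Theoretical guarantees for lifted samplers. Preprint.
\item Lu, J. and Luo, Y. (2026). R\'enyi mixing bounds for kinetic samplers via $L^2$ hypocoercivity. arXiv:2611.03921.
\item Lu, J. and Wang, L. (2022). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32.
\item Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158.
\item Shiba, H., Hardcastle, L. and Kamatani, K. (2026). Sticky manifold piecewise deterministic Monte Carlo for Bayesian model averaging. arXiv:2611.17008.
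\item Stephens, M. (2000). Bayesian analysis of mixture models with an unknown number of components. \emph{Ann. Statist.} 28.
\item Wei, D. (2021). Diffusion and mixing in fluid flow via the resolvent estimate. \emph{Sci. China Math.} 64.
\item Wielens, N. (1985). The essential self-adjointness of generalized Schr\"odinger operators. \emph{J. Funct. Anal.} 61.
\item Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44.
\end{list}}

\appendix

\section{Details of the speed limit}\label{app:limit}

\subsection{Balance of births and deaths}

Write $b_j(z)=\ind_{j\notin\alpha}\kappa_j(\alpha)|v_j|$ for the birth intensity.

\begin{lemma}\label{lem:flux}
For every sticky sampler and every bounded measurable $f$,
\[
\E\sum_{s\le T:\ j\text{ dies at }s}f(s,Z_s)=\int_0^T\!\!\int f(s,z)\,b_j(z)\,\hat\mu(\dd z)\,\dd s .
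\]
\end{lemma}
\begin{proof}
By stationarity the mean measure on the left is $\dd s\otimes D_j$ for some measure $D_j$. Births and deaths of $j$ alternate, so $D_j$ and $b_j\hat\mu$ have the same finite mass. It suffices to prove $D_j\le b_j\hat\mu$.

Fix $\alpha\not\ni j$ and a continuous compactly supported function $f(x,v)\ge0$. Set
\[
Y_\varepsilon=\frac1\varepsilon\int_0^1f(X_s,V_s)\,|V_{s,j}|\,\ind\{\alpha_s=\alpha+j,\ |X_{s,j}|<\varepsilon,\ X_{s,j}V_{s,j}<0\}\,\dd s .
\]
For small $\varepsilon$, just before each death the coordinate travels inwards by at least $\varepsilon$ within this layer. Also $(X,V)$ is continuous at the death. So $\liminf_{\varepsilon\to0}Y_\varepsilon$ is at least the sum of $f(X_s,V_s)$ over the deaths of $j$ in $(0,1]$ that lead to $\alpha$. By stationarity,
\[
\E Y_\varepsilon\longrightarrow\int f(x,v)\,|v_j|\,w(\alpha+j)e^{-\Psi(x)}\,\dd x_\alpha\,\rho(\dd v).
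\]
This is the integral of $fb_j$ over the model $\alpha$ with respect to $\hat\mu$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limitproof}

Let $U$ be a centred function of the model and put $U_j(\alpha)=U(\alpha+j)-U(\alpha)$. Define $A_t=\int_0^t\sum_j(b_jU_j)(Z_s)\,\dd s$ and
\[
M_t=\sum_j\sum_{s\le t:\ j\text{ born}}U_j(\alpha_{s-})-A_t,\qquad
\hat M_t=\sum_j\sum_{s\le t:\ j\text{ dies}}U_j(\alpha_s)-A_t .
\]
Then $U(\alpha_0)+M_t=U(\alpha_t)+\hat M_t$. The process $M$ is a martingale with $\E M_T^2=T\cE(U)$. By the strong Markov property and Lemma~\ref{lem:flux},
\[
\E\Big[g(\alpha_t)\sum_{s\le t:\ j\text{ dies}}U_j(\alpha_s)\Big]=\int_0^t\!\!\int b_jU_j\,P_{t-s}g\,\dd\hat\mu\,\dd s .
\]
Summing over $j$ gives $\E[g(\alpha_t)\hat M_t]=0$. Hence, for $t\le T$,
\[
\E\big[g(\alpha_t)(U(\alpha_0)+M_T)\big]=\E\big[g(\alpha_t)(U(\alpha_0)+M_t)\big]=\langle g,U\rangle .
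\]
Integrate over $t$ and apply the Cauchy--Schwarz inequality:
\[
T^2\langle g,U\rangle^2\le T\sigma_T^2(g)\,\big(\|U\|^2+T\cE(U)\big).
\]
The choice $U=(T^{-1}-\cB)^{-1}g$ gives the first claim, and $T\to\infty$ gives the second.

Finally, let $g$ be a unit eigenfunction of $-\cB$ with eigenvalue $1/t_{\BD}$. Then
\[
t_{\BD}\le\liminf_{T\to\infty}\sigma_T^2(g)\le2\int_0^\infty\|P_tg\|\,\dd t\le\frac{2t_{\rel}}{1-e^{-1}}\le4t_{\rel}.
\]
\qed

\subsection{Proof of Proposition~\ref{prop:reversal}}\label{app:reversal}

Speeds are bounded and rates are locally bounded, so the process does not explode. Fix the initial model, the initial velocity and the sequence of types of jumps in $[0,T]$. The path is then parametrised by $X_0$, the flip times and the birth times. In these variables it has density
\[
2^{-d}w(\alpha_0)e^{-\Psi(X_0)}\prod_{\text{births}}\kappa_j(\alpha_{t-})\prod_{\text{flips}}\lambda_i(Z_{t-})\,
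\exp\Big(-\int_0^T\Big[\sum_i\lambda_i(Z_t)+\sum_{j\notin\alpha_t}\kappa_j(\alpha_t)\Big]\dd t\Big).
\]
The reversed path is parametrised by $X_T$, the flip times and the death times. Consider one active stretch of one coordinate, with its flip times fixed. Its initial datum (a position or a birth time) determines its final datum (a position or a death time) through an affine map of slope $\pm1$. The change of variables therefore preserves Lebesgue measure.

It remains to compare the densities. Each flip has the same rate in both directions, because the negated velocity after it equals the velocity before it in that coordinate. Further,
\[
w(\alpha_0)\prod_{\text{births}}\kappa_j(\alpha_{t-})=w(\alpha_T)\prod_{\text{deaths}}\kappa_j(\alpha_t),
\]
\[
\int_0^T\sum_i\big[\lambda_i(\alpha_t,X_t,V_t)-\lambda_i(\alpha_t,X_t,-V_t)\big]\dd t=\Psi(X_T)-\Psi(X_0).
\]
So the two densities agree. In particular $Z_T$ has law $\hat\mu$. \qed

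\section{An auxiliary reversible operator}\label{app:operator}

From now on Assumption~\ref{ass} holds. Multiplying space and time by $\sqrt L$ divides all rates, and $K$, by $\sqrt L$. We may therefore take $L=1$ and $m=1/\chi$.

\subsection{Construction}

For $I\subset\{1,\dots,d\}$ define
\[
\mu_I(\alpha,\dd x)=w(\alpha\cup I)e^{-\Psi(x)}\dd x_\alpha,\qquad\cH_I=L^2(\mu_I),\qquad\cH=\bigoplus_I\cH_I .
\]
Thus $\mu_\emptyset=\mu$. For $j\notin I$ define $\nabla_j\colon\cH_I\to\cH_{I+j}$ by
\[
\nabla_ju(\alpha,x)=\begin{cases}\partial_ju(\alpha,x),&j\in\alpha,\\u(\alpha+j,x)-u(\alpha,x),&j\notin\alpha.\end{cases}
\]
Its domain consists of those $u$ that are locally absolutely continuous on almost every line in direction $j$, in each model containing $j$, and have $\nabla_ju\in\cH_{I+j}$. This operator is closed and densely defined. Integration by parts on the two half-lines gives
\[
\nabla_j^*\xi(\alpha,x)=\begin{cases}(-\partial_j+\Psi_j)\,\xi(\alpha,x),&j\in\alpha,\ x_j\ne0,\\-\kappa_j(\alpha\cup I)\,\xi(\alpha,x),&j\notin\alpha.\end{cases}
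\]
It also shows that every $\xi\in\Dom\nabla_j^*$ satisfies the jump condition
\begin{equation}\label{eq:jump}
\xi(\alpha+j,x)\big|_{x_j=0^+}-\xi(\alpha+j,x)\big|_{x_j=0^-}=\xi(\alpha,x),\qquad j\notin\alpha .
\end{equation}

Let $i\ne j$ lie outside $I$. Substitution in these formulas shows that, formally, $\nabla_i\nabla_j=\nabla_j\nabla_i$ and $\nabla_j\nabla_i^*-\nabla_i^*\nabla_j=G_{ji}$. Here $G_{ji}\colon\cH_{I+i}\to\cH_{I+j}$ is multiplication by
\[
\begin{cases}\Psi_{ij}(x),&i,j\in\alpha,\\\kappa_i(\beta)-\kappa_i(\beta+j),&i,j\notin\alpha,\text{ where }\beta=\alpha\cup I,\\0,&\text{otherwise.}\end{cases}
\]
In the second case,
\[
w(\beta+j)\big(\kappa_i(\beta)-\kappa_i(\beta+j)\big)=K_{ij}(\beta)\sqrt{w(\beta+i)\,w(\beta+j)} .
\]
The off-diagonal part of a symmetric matrix with eigenvalues in $[0,1]$ has norm at most one. Assumption~\ref{ass} therefore gives, with indices running outside $I$,
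\begin{equation}\label{eq:G}
\sum_j\Big\|\sum_{i\ne j}G_{ji}\xi_i\Big\|^2\le\sum_i\|\xi_i\|^2,\qquad\xi_i\in\cH_{I+i}.
\end{equation}

Let $T_j$ act on $\cH_I$ as $\nabla_j$ if $j\notin I$, and as $\nabla_j^*$ if $j\in I$. It is self-adjoint on $\cH$. Write $C_{ij}$ for the bounded operator given by the formal commutator $T_iT_j-T_jT_i$. It equals $G_{ij}$ on $\cH_{I+j}$ and $-G_{ji}$ on $\cH_{I+i}$, and vanishes on $\cH_I$ and $\cH_{I+i+j}$. Put
\[
W=\bigcap_j\Dom T_j,\qquad\cQ(u)=\sum_j\|T_ju\|^2 .
\]
Give $W$ the norm $(\|u\|^2+\cQ(u))^{1/2}$, and let $\cN$ be the self-adjoint operator of the closed form $\cQ$. It preserves each $\cH_I$. The next lemma justifies the formal calculus.

\begin{lemma}\label{lem:domains}
\begin{enumerate}
\item[(i)] For $\xi,\eta\in W$ we have $\langle T_j\xi,T_i\eta\rangle-\langle T_i\xi,T_j\eta\rangle=\langle C_{ij}\xi,\eta\rangle$.
\item[(ii)] If $u\in\Dom\cN$, then $T_ju\in W$ for all $j$. Hence $\cN u=\sum_jT_j^2u$ and $T_iT_ju-T_jT_iu=C_{ij}u$.
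\item[(iii)] The compactly supported elements of $W\cap\cH_{\{i\}}$ that are $C^1$ on each model, apart from the jump \eqref{eq:jump} across $x_i=0$, are dense in $W\cap\cH_{\{i\}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof constants may depend on the target.

\emph{Cutoff.} Let $\theta_R(x)=\prod_k\theta(x_k/R)$, where $\theta\in C_c^\infty(\R)$ equals one near zero. For $u\in W$ we have $\theta_Ru\to u$ in $W$. Let $u\in\Dom\cN$. Since $\partial_j\theta_R$ vanishes near $x_j=0$, we have $\theta_Ru\in\Dom\cN$. The difference $\cN(\theta_Ru)-\theta_R\cN u$ is a sum of terms of the types $(\partial_j\theta_R)T_ju$, $(\partial_j^2\theta_R)u$ and $\Psi_j(\partial_j\theta_R)u$. They tend to zero in $\cH$, because $\Psi_j$ grows at most linearly on admissible models containing $j$. So compactly supported elements are dense in $W$ and form a core for $\cN$. When working with such elements we may change $\Psi$ outside a large cube so that it has compact support.

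\emph{Reduction to commuting operators.} Conjugate by $e^{-\Psi/2}$, and split $\cH$ according to the value $\beta$ of $\alpha\cup I$. Up to the constant weight $w(\beta)$, each part is a tensor product over $j\in\beta$ of copies of $L^2(\R)\oplus(L^2(\R)\oplus\R)$. Put $Du=(u',u(0))$ for $u\in H^1(\R)$. Let $T_j^0$ act as $D+D^*$ on the $j$th factor if $j\in\beta$, and as zero otherwise. These self-adjoint operators commute strongly.

We have $T_j=T_j^0+S_j$ with $S_j$ bounded. For $j\in\alpha$, the operator $S_j$ exchanges the components $I$ and $I+j$ and multiplies by $\Psi_j/2$. For $j\notin\alpha$ it exchanges them and multiplies by $-1$ or $-\kappa_j(\alpha\cup I)$. For $i\ne j$, the second part commutes with $T_i^0$. The first part preserves $\Dom T_i^0$ and has a bounded commutator with $T_i^0$, because $\Psi_j\in C^1$. Expanding the left side of (i) now proves (i). Statement (iii) follows by taking tensor products of the piecewise smooth, compactly supported cores of $D$ and $D^*$.

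\emph{Regularity.} Fix $j$ and complexify. Put $R_n=(1+\mathrm iT_j/n)^{-1}$ and $A_n=T_jR_n$. For large $n$, the Neumann series of $R_n$ around $(1+\mathrm iT_j^0/n)^{-1}$ converges in the graph norm of each $T_k^0$ with $k\ne j$. So $R_n$ and $A_n$ preserve $W$. By (i), $T_kA_n-A_nT_k=R_nC_{kj}R_n$ on $W$, and this is bounded uniformly in $n$. The same holds for $A_n^*$. Also $\|A_n\xi\|=\|A_n^*\xi\|\le\|T_j\xi\|$.

For compactly supported $u\in\Dom\cN$, pair $\cN u$ with $A_n^*A_nu$ and commute twice. This gives
\[
\cQ(A_nu)\le C_u\big(1+\cQ(A_nu)^{1/2}\big)
\]
with $C_u$ independent of $n$. Since $A_nu\to T_ju$, it follows that $T_ju\in W$.

For such $u$, return to the original $\Psi$ and expand $\|\sum_jT_j^2u\|^2$ using (i). The result is $\sum_{i,j}\|T_iT_ju\|^2\le C'(\|\cN u\|^2+\|u\|^2)$, with $C'$ independent of the support of $u$. The core property extends (ii) to all of $\Dom\cN$.
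\end{proof}

\subsection{Second and third derivatives}

\begin{lemma}\label{lem:bochner}
Let $u\in\Dom\cN\cap\cH_\emptyset$, $g=\cN u$ and $\xi_i=\nabla_iu$. For $i\ne j$ put $h_{ij}=\nabla_i\xi_j=\nabla_j\xi_i$. Then
\begin{equation}\label{eq:H2}
\sum_i\cQ(\xi_i)=\sum_i\|\nabla_i^*\xi_i\|^2+\sum_{i\ne j}\|h_{ij}\|^2\le\|g\|^2+\cQ(u).
\end{equation}
If also $g\in W$, then $h_{ij}\in W$ and
\begin{equation}\label{eq:H3}
\sum_{i\ne j}\big(\|h_{ij}\|^2+\|\nabla_i^*h_{ij}\|^2\big)\le C\big(\cQ(g)+\cQ(u)\big).
\end{equation}
\end{lemma}
\begin{proof}
For $i\ne j$, Lemma~\ref{lem:domains} gives $\langle\nabla_i^*\xi_i,\nabla_j^*\xi_j\rangle=\|h_{ij}\|^2+\langle G_{ji}\xi_i,\xi_j\rangle$. Expanding $\|g\|^2=\|\sum_i\nabla_i^*\xi_i\|^2$ and using \eqref{eq:G} proves \eqref{eq:H2}.

Let $g\in W$. For $\eta\in W\cap\cH_{\{j\}}$, the same commutation relation gives
\[
\cQ(\xi_j,\eta)=\langle\nabla_j^*\xi_j,\nabla_j^*\eta\rangle+\sum_{i\ne j}\langle\nabla_j\xi_i,\nabla_i\eta\rangle
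=\Big\langle\nabla_jg-\sum_{i\ne j}G_{ji}\xi_i,\ \eta\Big\rangle .
\]
Thus $\xi_j\in\Dom\cN$, so $h_{ij}\in W$, and
\begin{equation}\label{eq:Nxi}
\sum_j\|\cN\xi_j\|^2\le2\cQ(g)+2\cQ(u).
\end{equation}

Fix $j$, write $\xi=\xi_j$, and expand $\|\cN\xi\|^2=\sum_{i,k}\langle T_i^2\xi,T_k^2\xi\rangle$. The terms with $i,k,j$ distinct sum to at least $-\cQ(\xi)$, by the first computation with $I=\{j\}$. For $i\ne j$ put $y_i=\nabla_j^*\nabla_i\xi$. Since $C_{ij}$ vanishes on $\cH_\emptyset$,
\[
\langle T_j^2\xi,T_i^2\xi\rangle=\langle\nabla_i\nabla_j^*\xi,\nabla_j^*\nabla_i\xi\rangle=\langle y_i+G_{ij}\xi,y_i\rangle\ge-\tfrac14\|G_{ij}\xi\|^2 .
\]
By \eqref{eq:G}, $\sum_{i\ne j}\|G_{ij}\xi\|^2\le\|\xi\|^2$. Therefore
\[
\sum_{i\ne j}\|\nabla_i^*h_{ij}\|^2\le\|\cN\xi_j\|^2+\cQ(\xi_j)+\|\xi_j\|^2,
\]
where the sum is over $i$. Sum over $j$, and use \eqref{eq:H2}, \eqref{eq:Nxi} and $\|g\|^2=\cQ(u,g)\le\cQ(u)+\cQ(g)$.
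\end{proof}

\subsection{Traces and a singular weight}

For $i\in I$ and $\xi\in\cH_I$ define
\[
\Tr_i(\xi)=\sum_{\alpha\ni i}w(\alpha\cup I)\int\operatorname*{ess\,sup}_{x_i}\big(\xi^2e^{-\Psi}\big)\,\dd x_{\alpha\setminus\{i\}} .
\]

\begin{lemma}\label{lem:trace}
If $i\in I$ and $\xi\in W\cap\cH_I$, then
\begin{equation}\label{eq:trace}
\Tr_i(\xi)+\int_{i\in\alpha}|\Psi_i|\,\xi^2\,\dd\mu_I\le C\big(\|\xi\|^2+\|\nabla_i^*\xi\|^2\big).
\end{equation}
If $i\ne j$ and $h\in\cH_{\{i,j\}}$, then
\begin{equation}\label{eq:coulomb}
\int_{i,j\in\alpha}\frac{h^2}{|\Psi_i|+|\Psi_j|}\,\dd\mu\le\sqrt\pi\,\chi\,\big(\Tr_i(h)+\Tr_j(h)\big).
\end{equation}
\end{lemma}
\begin{proof}
Work on one line in direction $i$. Put $f=\xi^2e^{-\Psi}$, $\eta=\nabla_i^*\xi$ and $J=\int(\xi^2+\eta^2)e^{-\Psi}\dd x_i$. Away from zero, $f'=\Psi_if-2\xi\eta e^{-\Psi}$. Let $(s,t)$ be an interval that avoids zero and lies to the right of the minimiser of $\Psi$ on the line. Then
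\[
f(s)+\int_s^t|\Psi_i|f\le f(t)+J .
\]
Since $f$ is integrable, $\liminf_{t\to\infty}f(t)=0$. If $b$ is the jump in \eqref{eq:jump}, then $f(0^\mp)\le2f(0^\pm)+2b^2e^{-\Psi}|_{x_i=0}$. Move from $+\infty$ to the minimiser, crossing zero at most once, and do the same from $-\infty$. This gives
\[
\sup f+\int|\Psi_i|f\le C\big(J+b^2e^{-\Psi}|_{x_i=0}\big).
\]
Integrate over the lines. The last term becomes the part of $\|\xi\|^2$ where $i\notin\alpha$. This proves \eqref{eq:trace}.

For \eqref{eq:coulomb} we use a level set argument related to Fournier (1987). Work on one $(x_i,x_j)$-plane, with points $y$, and let $y_*$ minimise $\Psi$ on it. Strong convexity gives $|\Psi_i|+|\Psi_j|\ge|y-y_*|/\chi$. Put $f=h^2e^{-\Psi}$. Let $\ell_i(t)$ be the length of $\{x_j:\operatorname{ess\,sup}_{x_i}f>t\}$, and define $\ell_j(t)$ symmetrically. The set $\{f>t\}$ has area at most $\ell_i(t)\ell_j(t)$. Comparing with a disc of the same area centred at $y_*$,
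\[
\int_{f>t}\frac{\dd y}{|y-y_*|}\le2\sqrt{\pi\ell_i(t)\ell_j(t)}\le\sqrt\pi\,\big(\ell_i(t)+\ell_j(t)\big).
\]
Integrate over $t>0$ and then over the planes.
\end{proof}

\subsection{Integrating out the coefficients}

We use three classical facts about a density proportional to $e^{-\Psi}$ on $\R^n$ with $\Psi\in C^2$ and $\nabla^2\Psi\succeq\chi^{-1}I$. It satisfies the Poincar\'e inequality $\Var u\le\chi\|\grad u\|^2$, and its marginals are $\chi^{-1}$-strongly log-concave (Brascamp and Lieb, 1976). With $\partial_i^*=-\partial_i+\Psi_i$, the operator $\Delta=\sum_i\partial_i^*\partial_i$ is essentially self-adjoint on $C_c^\infty$ (Wielens, 1985). In particular $\Delta C_c^\infty$ is dense among the centred square integrable functions.

\begin{lemma}\label{lem:marginals}
Suppose also that $\nabla^2\Psi\preceq I$, and let $p_j$ be the marginal densities. If $u$ and its weak gradient are square integrable, then
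\[
\sum_{j=1}^np_j(0)\big(\E[u\mid x_j=0]-\E u\big)^2\le96\,\chi^{5/2}\,\|\grad u\|^2 .
\]
\end{lemma}
\begin{proof}
Integration along lines gives $p_j(0)\E[|u|\mid x_j=0]\le\E(|\partial_ju|+|\Psi_ju|)$. So both sides are continuous in the Sobolev norm, and we may take $u\in C_c^\infty$.

\emph{Step 1.} Put $u_j(x_j)=\E[u\mid x_j]$. We show that
\begin{equation}\label{eq:marg}
\sum_j\|u_j'\|^2\le16\chi^2\|\grad u\|^2 .
\end{equation}
Let $\zeta_j=\Psi_j-\E[\Psi_j\mid x_j]$. Differentiation gives
\[
u_j'=\E[\partial_ju-u\zeta_j\mid x_j],\qquad\E[\zeta_j^2\mid x_j]=\E[\Psi_{jj}\mid x_j]+(\log p_j)''\le1 .
\]
Take square integrable functions $a_j(x_j)$, write $\|a\|^2=\sum_j\|a_j\|^2$, and set $F=\sum_ja_j\zeta_j$. This function is centred. For $\varphi\in C_c^\infty$, integration by parts in the terms with $j\ne i$ gives
\[
\langle F,\Delta\varphi\rangle=\sum_i\langle a_i\zeta_i,\partial_i^*\partial_i\varphi\rangle+\sum_{i\ne j}\langle\Psi_{ij}a_j,\partial_i\varphi\rangle .
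\]
The Poincar\'e inequality gives $\|\grad\varphi\|^2\le\chi\|\Delta\varphi\|^2$. The computation behind \eqref{eq:H2} gives
\[
\sum_i\|\partial_i^*\partial_i\varphi\|^2\le\|\Delta\varphi\|^2+\|\grad\varphi\|^2\le2\chi\|\Delta\varphi\|^2 .
\]
Hence $|\langle F,\Delta\varphi\rangle|\le3\sqrt\chi\,\|a\|\|\Delta\varphi\|$, and so $\|F\|\le3\sqrt\chi\,\|a\|$. By the Poincar\'e inequality for $u$,
\[
\sum_j\langle a_j,u_j'\rangle=\sum_j\langle a_j,\partial_ju\rangle-\langle F,u\rangle\le4\chi\,\|a\|\,\|\grad u\| .
\]
This proves \eqref{eq:marg}.

\emph{Step 2.} Let $P$ be the distribution function of $p_j$. Then $\E u-u_j(0)=\int u_j'(t)(\ind_{t>0}-P(t))\,\dd t$. By the Cauchy--Schwarz inequality and \eqref{eq:marg}, it remains to show that
\[
p_j(0)\int\frac{(\ind_{t>0}-P(t))^2}{p_j(t)}\,\dd t\le6\sqrt\chi .
\]
Let $t_+$ be the positive part of the mode of $p_j$. On $[0,t_+]$, strong log-concavity gives $p_j(0)/p_j(t)\le e^{-t^2/(2\chi)}$. For $t\ge t_+$ it gives $1-P(t)\le e^{-(t-t_+)^2/(2\chi)}$. For such $t$, monotonicity of the hazard rate also gives $(1-P(t))/p_j(t)\le1/p_j(t_+)\le1/p_j(0)$. So the positive half-line contributes at most $2\sqrt{\pi\chi/2}\le3\sqrt\chi$. The negative half-line is treated in the same way.
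\end{proof}

\begin{proposition}\label{prop:collapse}
For every centred $g\in L^2(\mu)$ there is $u\in\Dom\cN\cap\cH_\emptyset$ with $\cN u=g$ and
\[
\cQ(u)\le C\chi^{5/2}t_{\BD}\|g\|^2 .
\]
If $g$ is a function of the model, then also $\cQ(u)\le C\chi^{5/2}\sigma^2_{\BD}(g)$.
\end{proposition}
\begin{proof}
For $u\in W\cap\cH_\emptyset$ let $\bar u(\alpha)=\E_\mu[u\mid\alpha]$. Let $\beta=\alpha+j$ be admissible, with $j\notin\alpha$. The law of $x$ in the model $\beta$, conditioned on $x_j=0$, is its law in the model $\alpha$. Therefore
\[
\bar u(\beta)-\bar u(\alpha)=\E_\mu[\nabla_ju\mid\alpha]-\big(\E_\mu[u\mid\beta,\,x_j=0]-\bar u(\beta)\big).
\]
Square, multiply by $\nu(\alpha)\kappa_j(\alpha)=\nu(\beta)\delta_j(\beta)$ and sum. Apply Jensen's inequality to the first term. Apply Lemma~\ref{lem:marginals} to the second in each model $\beta$, where $\delta_j(\beta)=p_j(0)$. This gives
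\[
\cE(\bar u)\le C\chi^{5/2}\cQ(u).
\]
Since $t_{\BD}\ge1/2$ by \eqref{eq:junta},
\[
\Var_\mu u\le\chi\cQ(u)+t_{\BD}\cE(\bar u)\le C\chi^{5/2}t_{\BD}\cQ(u).
\]
So $\cN$ is invertible on the centred functions in $\cH_\emptyset$, and the first bound follows. If $g$ is a function of the model and $\cN u=g$, then
\[
\cQ(u)^2=\langle g,\bar u\rangle^2\le\tfrac12\sigma^2_{\BD}(g)\,\cE(\bar u)\le C\chi^{5/2}\sigma^2_{\BD}(g)\,\cQ(u).\qedhere
\]
\end{proof}

\section{Details of the upper bounds}\label{app:upper}

We keep $L=1$, so that $0\le\gamma\le1$. The process $Z$ is the stationary Sticky Zig-Zag sampler.

\subsection{Forward and backward martingales}

Write $\check\lambda_i(\alpha,x,v)=\lambda_i(\alpha,x,-v)$ and
\[
a_i=\lambda_i+\check\lambda_i=\ind_{i\in\alpha}|\Psi_i|+2\gamma .
\]
A sum over flips or births of a function of the state before the jump is compensated with the intensities $\lambda_i$ or $\kappa_j\ind_{j\notin\alpha}$. By Proposition~\ref{prop:reversal}, a sum over flips or deaths of a function of the state after the jump is compensated, in reversed time, with the intensities $\check\lambda_i$ or $\kappa_j\ind_{j\notin\alpha}$. In either case the compensated sum over $[0,T]$ has second moment $T$ times the $\hat\mu$-integral of the intensity times the squared function. Contributions of different indices in the same time direction are orthogonal.

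\begin{lemma}\label{lem:odd}
If each $\psi_i(\alpha,x,v)$ is odd in $v_i$, then $\sigma_T^2(\sum_ia_i\psi_i)\le2\sum_i\int a_i\psi_i^2\,\dd\hat\mu$, whenever the right side is finite.
\end{lemma}
\begin{proof}
At a flip of $v_i$ we have $\psi_i(Z_{t-})+\psi_i(Z_t)=0$. Sum over the flips. Compensate the first terms forwards and the second terms backwards. This expresses $-\int_0^T\sum_i(a_i\psi_i)(Z_t)\,\dd t$ as a sum of two variables, each with second moment $\frac T2\sum_i\int a_i\psi_i^2\,\dd\hat\mu$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $u$, $g$ and $h_{ij}$ be as in Lemma~\ref{lem:bochner}. For $T\ge1$,
\[
\sigma_T^2(g)\le C\big(\cQ(u)+\|g\|^2\big)+C\sum_{i\ne j}\int_{i,j\in\alpha}\frac{h_{ij}^2}{a_i+a_j}\,\dd\mu .
\]
\end{lemma}
\begin{proof}
First let $\xi_1,\dots,\xi_d$ be arbitrary functions from the dense classes in Lemma~\ref{lem:domains}(iii). Define
\[
\Phi=\sum_{i\in\alpha}v_i\xi_i,\qquad R=\sum_{i,j\in\alpha,\ i\ne j}v_iv_j\,\partial_j\xi_i .
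\]
We follow $\Phi(Z_t)$ along the path, taking right limits at births. Between jumps its derivative is $\sum_{i\in\alpha}\partial_i\xi_i+R$.

A flip of an active coordinate changes $\Phi$ by $-2v_i\xi_i$ in terms of the old velocity, and by $2v_i\xi_i$ in terms of the new one. Compensate half of the sum of these jumps forwards and half backwards. The compensators contribute the drift
\[
-\sum_{i\in\alpha}v_i\xi_i(\lambda_i-\check\lambda_i)=-\sum_{i\in\alpha}\Psi_i\xi_i .
\]
Each of the two compensated sums has second moment at most $T\sum_i\int_{i\in\alpha}a_i\xi_i^2\,\dd\mu$.

For $j\notin\alpha$ put
\[
\Theta_j^\pm(\alpha,x,v)=\sum_{i\in\alpha}v_i\nabla_j\xi_i(\alpha,x)+v_j\lim_{\varepsilon\downarrow0}\xi_j(\alpha+j,\,x\pm\varepsilon v_je_j).
\]
A birth of $j$ from this state changes $\Phi$ by $\Theta_j^+$. A death of $j$ into this state changes it by $-\Theta_j^-$. Compensate births forwards and deaths backwards. By \eqref{eq:jump}, the compensators contribute the drift
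\[
\sum_{j\notin\alpha}\kappa_j(\Theta_j^+-\Theta_j^-)=\sum_{j\notin\alpha}\kappa_j\xi_j .
\]
The summands in $\Theta_j^\pm$ are orthogonal with respect to $v$. So each of these two compensated sums has second moment at most $T\big(\sum_{i\ne j}\|\nabla_j\xi_i\|^2+\sum_j\Tr_j(\xi_j)\big)$.

The drifts add up to $R-\sum_i\nabla_i^*\xi_i$. The end values $\Phi(Z_0)$ and $\Phi(Z_T)$ have second moment at most $\sum_i\|\xi_i\|^2$. Using \eqref{eq:trace} and $\gamma\le1$, we obtain for $T\ge1$
\[
\sigma_T^2\Big(\sum_i\nabla_i^*\xi_i-R\Big)\le C\sum_i\big(\|\xi_i\|^2+\cQ(\xi_i)\big).
\]
For fixed $T$ both sides are continuous in the norm of $W$. The inequality therefore holds for $\xi_i=\nabla_iu$, and \eqref{eq:H2} gives $\sigma_T^2(g-R)\le C(\cQ(u)+\|g\|^2)$.

Finally, by the symmetry of $h_{ij}$ we have $R=\sum_ia_i\psi_i$ almost everywhere, with
\[
\psi_i=2\cdot\ind_{i\in\alpha}\sum_{j\in\alpha,\ j\ne i}\frac{v_iv_jh_{ij}}{a_i+a_j}.
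\]
Averaging over $v$ and symmetrising in $i$ and $j$,
\[
\sum_i\int a_i\psi_i^2\,\dd\hat\mu=2\sum_{i\ne j}\int_{i,j\in\alpha}\frac{h_{ij}^2}{a_i+a_j}\,\dd\mu .
\]
Lemma~\ref{lem:odd} now bounds $\sigma_T^2(R)$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variance}}\label{app:varproof}

Centre $g$. As a function of the model it lies in $W$, with $\cQ(g)=\cE(g)$. Take $u$ from Proposition~\ref{prop:collapse}. For $i,j\in\alpha$ we have $a_i+a_j\ge|\Psi_i|+|\Psi_j|$. By \eqref{eq:coulomb}, \eqref{eq:trace} and \eqref{eq:H3}, the last sum in Lemma~\ref{lem:main} is at most $C\chi(\cQ(u)+\cQ(g))$. Also $\|g\|^2\le\cQ(u)+\cQ(g)$. Hence
\[
\sigma_T^2(g)\le C\chi\big(\cQ(u)+\cQ(g)\big)\le C\chi^{7/2}\sigma^2_{\BD}(g)+C\chi\,\cE(g).
\]
If $g$ depends on $k$ indicators, then \eqref{eq:junta} and the Cauchy--Schwarz inequality give
\[
\cE(g)^2\le4k^2\|g\|^4\le2k^2\sigma^2_{\BD}(g)\,\cE(g).
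\]
This yields the second claim. Undoing the rescaling restores the factors of $L$. \qed

\subsection{Proof of Theorem~\ref{thm:relax}}\label{app:relaxproof}

The lower bound is part of Theorem~\ref{thm:limit}. Now $\gamma=1$, so $a_i\ge2$. Let $g\in L^2(\mu)$ be centred and take $u$ from Proposition~\ref{prop:collapse}. By Lemma~\ref{lem:main} and \eqref{eq:H2},
\[
\sigma_T^2(g)\le C\big(\cQ(u)+\|g\|^2\big),\qquad T\ge1 .
\]
With Proposition~\ref{prop:collapse} this proves the variance bound in the theorem.

Let $F\in L^2(\hat\mu)$ be centred. Revealing the velocities one at a time gives an orthogonal decomposition $F=g+\sum_iF_i$, where $g$ does not depend on $v$ and $F_i$ is odd in $v_i$. Lemma~\ref{lem:odd} with $\psi_i=F_i/a_i$ gives $\sigma_T^2(F-g)\le\|F\|^2$. Therefore
\begin{equation}\label{eq:allF}
\sigma_T^2(F)\le\tau\|F\|^2\quad\text{for }T\ge1,\qquad\text{where }\tau=C\chi^{5/2}t_{\BD}\ge1 .
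\end{equation}

Two independent copies of the sampler form a Sticky Zig-Zag sampler in dimension $2d$, with potential $\Psi(x)+\Psi(x')$ and weights $w(\alpha)w(\alpha')$. Its Hessians and matrices $K$ are block diagonal, so it satisfies Assumption~\ref{ass} with the same $m$ and $L$. It also has the same $t_{\BD}$. Hence \eqref{eq:allF} holds for it with the same $\tau$.

Write $P_t^{(2)}$ and $\mathcal A^{(2)}$ for the semigroup and generator of the doubled process, and take $T=4\tau$. For centred, possibly complex, $F\in\Dom\mathcal A^{(2)}$, Jensen's inequality and \eqref{eq:allF} give $\|T^{-1}\int_0^TP_t^{(2)}F\,\dd t\|\le\frac12\|F\|$. Thus
\[
\tfrac12\|F\|\le\frac1T\int_0^T\|F-P_t^{(2)}F\|\,\dd t\le\frac T2\|\mathcal A^{(2)}F\| .
\]
Let $\mathcal A$ be the generator of one copy on the centred functions. Take $f\in\Dom\mathcal A$ with $\|f\|=1$, and $\omega\in\R$. The function $F=f\otimes\bar f$ satisfies $\|\mathcal A^{(2)}F\|\le2\|(\mathcal A-\mathrm i\omega)f\|$. It follows that
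\[
s:=\inf\big\{\|(\mathcal A-\mathrm i\omega)f\|:\ \omega\in\R,\ f\in\Dom\mathcal A,\ \|f\|=1\big\}\ge\frac1{8\tau}.
\]
Wei (2021, Theorem 1.3) proves that the generator of any strongly continuous contraction semigroup on a Hilbert space satisfies $\|e^{t\mathcal A}\|\le e^{\pi/2-st}$, with $s$ defined in this way. Therefore $t_{\rel}\le8(1+\pi/2)\tau\le C\chi^{5/2}t_{\BD}$. \qed

\end{document}
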